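# Near-Optimal Detection of Weak Random Mean Changes in High-Dimensional Data with Arbitrary Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the detection of a mean change in $n$ independent $p$-dimensional observations when nothing is known about the dependence among the components. We assume that $p$ is at most polynomial in $n$, that the noise has sub-Gaussian marginals, and that the change lies in the interior of the sample. The standardized components of the change are drawn, independently of each other and of the noise, from a distribution on $[-1,1]$ with cumulants $\kappa_q$. Up to logarithmic factors, we show that uniformly consistent detection is possible if and only if $|\kappa_q|\gg\min(p,n^{q-1})^{-1/2}$ for some bounded order $q\ge2$. The boundary is attained by one adaptive polynomial-time permutation test, which is a higher-order analogue of Hotelling's test. The lower bound already holds for Gaussian noise. For symmetric sparse mixtures the boundary has infinitely many phases, and an even order $q$ is the best one when $p=n^{q-1}$, even if every component changes. We also apply the test to estimate the number and locations of multiple change points.

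## 1 Introduction

Deciding whether the mean of a sequence of random vectors has changed is a basic statistical task, and the dimension $p$ is often much larger than the sample size $n$. For Gaussian data with independent components, the limits of detection are well understood; see Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021). This paper asks what can be detected when the dependence among the components is unknown and unrestricted.

Our starting point is Zhang, Wang and Shao (2021). Building on He et al. (2021) and Wang et al. (2022), they combined U-statistics that estimate $\|\Delta\|_q^q$ for several even $q$, where $\Delta$ is the change in mean. Their aim was an adaptive test that needs neither Gaussianity nor independent components. The signal-to-noise ratio of their order-$q$ statistic is
$$n^{q/2}\|\Delta\|_q^q\Big/\Big(\sum_{l,l'}\Sigma_{ll'}^q\Big)^{1/2},\tag{1}$$
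where $\Sigma$ is the noise covariance. Their theory requires weak dependence, which makes the denominator of order $\sqrt p$. In the compound symmetric design of their simulations it is of order $p$.

Wang and Xu (2022) and Shu and Zhu (2026) showed how to calibrate such U-statistics for mean testing under strong dependence. The latter authors also showed that each order can be needed within this family of statistics. Calibration, however, does not improve the ratio (1). Power can be regained by adjusting for the covariance, either through random projections (Lopes, Jacob and Wainwright, 2011) or through a regularized Hotelling statistic (Chen et al., 2011; Li et al., 2020; Li and Xu, 2026). These statistics are quadratic in the mean difference, and the cited theory for the regularized version has $p$ proportional to $n$. Hall and Jin (2010) and Kotekal and Gao (2021) obtained detection limits under correlation for structured covariance matrices. To our knowledge, the limit for an arbitrary unknown covariance, with $p$ an arbitrary power of $n$, has not been determined.

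We determine this limit, up to logarithmic factors, for changes whose standardized components are i.i.d. from a distribution $\pi$ on $[-1,1]$ and independent of the noise. Let $Q$ be a fixed even integer with $p\le n^{Q/2}$, let $\kappa_q(\pi)$ be the $q$th cumulant of $\pi$, and define
$$\Gamma_n(\pi)=\max_{2\le q\le Q}\,|\kappa_q(\pi)|\sqrt{p\wedge n^{q-1}}.\tag{2}$$
If $\Gamma_n(\pi)$ exceeds a power of $\log n$, a single test detects an interior change uniformly over all noise distributions with sub-Gaussian marginals. If $\Gamma_n(\pi)$ is below a negative power of $\log n$, no test is uniformly consistent, even for Gaussian noise.

The result has three consequences. First, an unknown covariance costs nothing at order $q$, apart from logarithms, as long as $p\le n^{q-1}$. For $q=2$ this is the familiar range $p\le n$ of Hotelling's test. Second, higher orders are needed even for fully dense changes, because they are less affected by the unknown covariance. Third, detectability is governed by the cumulants of the change and is not monotone in its $L_q$ norms.

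The two halves of the proof use different constructions. The test multiplies an empirical cumulant tensor, indexed by time points, by the inverse of a matrix built from higher moments. This is similar in spirit to score matching (Hyvärinen, 2005). The lower bound uses a factor model whose loadings follow a random Gibbs distribution, scaled as in a mixed spin glass (Panchenko, 2013). Its log-density is a long truncation of the logarithmic Edgeworth series (McCullagh, 1987), which we control in growing dimension.

Section 2 defines the test and states the upper and lower bounds. Section 3 treats estimation, and Section 4 lists open questions. The proofs are in the supplement.

## 2 Test Statistics and Theoretical Properties

We observe $X_t=\mu_t+Z_t\in\mathbb R^p$ for $t=1,\dots,n$, where the $Z_t$ are i.i.d. with mean zero. The null hypothesis is $\mathcal H_0:\mu_1=\dots=\mu_n$.

**Assumption 2.1.** For a fixed even integer $Q\ge2$ we have $2\le p\le n^{Q/2}$. For all $l\le p$ and $\lambda\in\mathbb R$, $\mathbb E\exp(\lambda Z_{1,l})\le\exp(\lambda^2/2)$.

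**Assumption 2.2** (single change point alternative). For some $\mu\in\mathbb R^p$ and $1\le k_1<n$,
$$\mu_t=\mu+\Delta\{\mathbb I(t>k_1)-(n-k_1)/n\}.$$
The vector $\theta=\{k_1(n-k_1)/n\}^{1/2}\Delta$ is independent of the noise. Its components are i.i.d. from a distribution $\pi=\pi_n$ on $[-1,1]$.

**Remark 2.1** (Discussion of assumptions). Assumption 2.1 places no restriction on the dependence among components. The bound $|\theta_l|\le1$ says that no component is significant on its own. Random alternatives are standard in this literature; see Donoho and Jin (2004), Hall and Jin (2010) and Li et al. (2020). Some condition of this kind is necessary. If $\Sigma$ may depend on $\theta$, Gaussian noise with $\Sigma=\theta\theta^T/\|\theta\|_\infty^2$ hides every change with $\|\theta\|_\infty\to0$.

We write $L=\lceil\log_2n\rceil$, $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\Pi(S)$ for the set of partitions of $S$. A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$.

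### 2.1 Cumulant Statistic and Its Normalization

We first split the components at random. Let $p'=\lfloor p/2\rfloor$. For each $j\le p'$, an independent fair coin assigns one of the indices $2j-1$ and $2j$ to $I_1$ and the other to $I_2$.

A *window* is a pair of integers $(k,h)$ with $L+Q\le h\le k\wedge(n-k)$. It covers the times $k-h+1,\dots,k+h$. Fix a window and an order $2\le q\le Q$, and put
$$d=q-1,\qquad G=L+d,\qquad m=\lfloor h/G\rfloor\wedge\lfloor p^{1/d}\rfloor,\qquad w=\lfloor h/(Gm)\rfloor .$$
Much as in Li et al. (2023), we remove the baseline with the mirrored differences $D_i=X_{k+i}-X_{k+1-i}$, $i\le h$. Cut the first $Gmw$ differences into $G$ groups, each consisting of $m$ bins of size $w$. Let $Y_{g,i}\in\mathbb R^p$ be $w^{-1/2}$ times the sum over bin $i$ of group $g$. For component $l$, define
$$y_g(l)=\begin{cases}(Y_{g,1,l},\dots,Y_{g,m,l})^T\in\mathbb R^m,& g\le d,\\[2pt] m^{-1/2}\sum_{i=1}^mY_{g,i,l}\in\mathbb R,& g>d.\end{cases}$$
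For a set $B$ of groups, let $y_B(l)=\bigotimes_{g\in B}y_g(l)$. Tensor factors are always arranged in increasing order of the group index.

For each $g>d$, the empirical joint cumulant of $y_1,\dots,y_d,y_g$ over $I_2$ is
$$\hat c_g=\sum_{\mathcal B\in\Pi(\{1,\dots,d,g\})}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\bigotimes_{B\in\mathcal B}\Big\{\frac1{p'}\sum_{l\in I_2}y_B(l)\Big\}\in(\mathbb R^m)^{\otimes d}.\tag{3}$$
For nonempty $B\subset\{1,\dots,d\}$ and $j=1,2$, let $A_{B,j}=p'^{-1}\sum_{l\in I_j}y_B(l)y_B(l)^T$. The normalizing matrix and the statistic are
$$\hat A=\sum_{\mathcal B\in\Pi(\{1,\dots,d\})}\ \bigotimes_{B\in\mathcal B}(I+A_{B,1}),\qquad T_{n,q}(k,h)=\max_{d<g\le G}\big|\mathbf 1^T\hat A^{-1}\hat c_g\big|.\tag{4}$$
The matrix $\hat A$ satisfies $\hat A\succeq I$ and has $m^d\le p$ rows. The statistic is therefore computable in polynomial time.

**Remark 2.2.** If we replace $\hat A$ by $I$ and keep only the one-block partition in (3), we obtain a decoupled version of the $L_q$ statistic of Zhang, Wang and Shao (2021). For $q=2$, (4) is a sample-split regularized Hotelling statistic written through the Gram matrix.

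The purpose of $\hat A$ is to make $|\hat A^{-1}\hat c_g|$ at most polylogarithmic, whatever the dependence. Under $\mathcal H_0$ the $m^{q-1}$ entries of this vector have random signs, so their sum is also polylogarithmic. A change shifts the sum by roughly $m^{(q-1)/2}\kappa_q$, which leads to (2).

### 2.2 Adaptive Test and Its Size

Define
$$T_n(k,h)=\max_{2\le q\le Q}L^{-3q}T_{n,q}(k,h),\qquad T_n=\max_{(k,h)}T_n(k,h).$$
The *threshold test* rejects if $T_n>1$.

For the *permutation test* at level $\alpha\in(0,1)$, fix an integer $N_\alpha\ge1/\alpha$. Keeping the split fixed, recompute $T_n$ after each of $N_\alpha$ independent uniform permutations of the observations, and call the results $T_n^{(j)}$. The test rejects if
$$\frac{1+\#\{j:T_n^{(j)}\ge T_n\}}{1+N_\alpha}\le\alpha.$$

**Theorem 2.1.** Suppose that $\mathcal H_0$ holds. The permutation test has level at most $\alpha$ for every noise distribution. Under Assumption 2.1, $\mathbb P(T_n>1)$ is negligible, uniformly over the noise distribution.

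### 2.3 Power Analysis

**Theorem 2.2** (upper bound). Suppose that Assumptions 2.1 and 2.2 hold, and that $k_1\wedge(n-k_1)\ge\tau n$ for a fixed $\tau>0$. If
$$\Gamma_n(\pi)\ge L^{7Q},$$
then both tests reject with probability tending to one. The convergence is uniform over the noise distribution, $\mu$, $k_1$ and $\pi$.

**Theorem 2.3** (lower bound). Let $2\le p\le n^{Q/2}$, and consider an alternative satisfying Assumption 2.2 with
$$\Gamma_n(\pi)\le L^{-12Q}.$$
Let $\psi$ be any test, possibly randomized and depending on $\mu$, $k_1$ and $\pi$. Then there is a covariance matrix with $\Sigma\succeq I/2$ and $\max_l\Sigma_{ll}\le1$ such that, for $N(0,\Sigma)$ noise,
$$\mathbb E_1\psi-\mathbb E_0\psi\le 2\Phi(|\kappa_1(\pi)|)-1+o(1).$$
Here $\mathbb E_0$ refers to $\mu_t\equiv\mu$, $\mathbb E_1$ refers to the alternative, and $\Phi$ is the standard normal distribution function. The $o(1)$ term depends only on $n$ and $Q$.

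Since $2\Phi(1)-1<0.69$, no test is uniformly consistent in the setting of Theorem 2.3. If $\kappa_1(\pi)\to0$, as for symmetric $\pi$, no test has uniformly nontrivial power.

**Corollary 2.1.** Let $\log n/\log p\to\xi\in(0,\infty)$, fix an even $Q>2/\xi$, and let $k_1\wedge(n-k_1)\ge\tau n$. In Assumption 2.2 take
$$\pi=(1-\epsilon)\delta_0+\tfrac\epsilon2(\delta_a+\delta_{-a}),\qquad \epsilon=p^{-\beta},\quad a=p^{-r},$$
with $0\le\beta<1/2$ and $r>0$. Define
$$r^*(\beta,\xi)=\max_{q=2,4,6,\dots}r_q,\qquad r_q=\frac{\min\{1,(q-1)\xi\}-2\beta}{2q}.$$
If $r<r^*$, the threshold test is consistent uniformly over the noise distributions in Assumption 2.1. If $r>r^*$, no test has uniformly nontrivial power over them. For even $q$ and $\xi=1/(q-1)$, the maximum is attained only at that $q$, whatever the value of $\beta$.

| Dimension | $r_2$ | $r_4$ | $r_6$ | Best order |
|---|---|---|---|---|
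| $p=n$ | $(1-2\beta)/4$ | $(1-2\beta)/8$ | $(1-2\beta)/12$ | 2 |
| $p=n^3$ | $(1-6\beta)/12$ | $(1-2\beta)/8$ | $(1-2\beta)/12$ | 4 |
| $p=n^5$ | $(1-10\beta)/20$ | $(3-10\beta)/40$ | $(1-2\beta)/12$ | 6 |

*Table 1: Detection exponents by order. A larger exponent means that weaker changes are detected.*

**Remark 2.3.** When $\Sigma=I$, the ratio (1) is of order $\sqrt p\,\epsilon a^q$ and is largest at $q=2$. The need for higher orders in Table 1 thus comes from the unknown covariance. Under compound symmetry with a fixed positive correlation, (1) tends to zero for every fixed $q$ and every $r>0$. Our test remains consistent for all $r<r^*$.

**Remark 2.4.** Let $p=n^3$. If $\theta_l=\pm n^{-0.3}$ with equal probabilities, then $|\kappa_4|\sqrt p=2n^{0.3}$ and the change is detectable. Now let $\theta_l$ be $N(0,n^{-0.55})$ conditioned on $[-1,1]$. Every even moment is polynomially larger than before. Yet $\kappa_2\sqrt n\le n^{-0.05}$ and the higher cumulants are negligible, so Theorem 2.3 applies. The larger change cannot be detected uniformly over $\Sigma$.

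## 3 Change-point Estimation

Suppose now that the mean is constant between the points $0=k_0<k_1<\dots<k_s<k_{s+1}=n$, with jumps $\Delta_j=\mu_{k_j+1}-\mu_{k_j}$. We combine our statistic with the narrowest-over-threshold principle of Baranowski, Chen and Fryzlewicz (2019).

**Algorithm 1.** List all windows with $T_n(k,h)>1$. Select one with the smallest $h$, record its center $k$, and delete every window that shares a time point with it. Repeat until the list is empty. Denote the recorded centers by $\hat k_1<\dots<\hat k_{\hat s}$.

**Theorem 3.1.** Suppose that Assumption 2.1 holds. Let $h_1,\dots,h_s\ge L+Q$ be integers, put $h_0=h_{s+1}=0$, and assume $k_{j+1}-k_j\ge2(h_j+h_{j+1})$ for $0\le j\le s$. Suppose that each $\sqrt{h_j}\Delta_j$ is independent of the noise and has i.i.d. components in $[-2,2]$. Define
$$\gamma_j=\max_{2\le q\le Q}\big|\kappa_q\big(\sqrt{h_j}\Delta_{j,1}\big)\big|\sqrt{p\wedge h_j^{q-1}}.$$
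If $\sum_j\gamma_j^{-2}\le L^{-12Q}$, then with probability tending to one, $\hat s=s$ and $|\hat k_j-k_j|<h_j$ for all $j$.

**Remark 3.1.** Under the conditions of Theorem 2.2, we have $\gamma_1\ge(h_1/n)^Q\Gamma_n(\pi)$, and we may take $h_1=\lceil nL^6\Gamma_n(\pi)^{-1/Q}\rceil$. With probability tending to one, $|\hat k_1-k_1|/n\le L^6\Gamma_n(\pi)^{-1/Q}\le1/L$. The relative location is therefore estimated consistently under the same condition that we need for detection. We do not claim that this rate is optimal.

## 4 Conclusion

For weak random changes in the interior of the sample and polynomial dimension, the index (2) determines detectability under arbitrary unknown dependence, up to logarithmic factors.

Several questions remain. We have not optimized the powers of $\log n$, and the procedure would need refinement for use at moderate sample sizes. Our lower bound lets the marginal variances be unknown, so it does not settle the case of known variances. It would also be useful to treat changes near the ends of the sample and temporally dependent noise.

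# Supplement

## 5 Technical Appendix

Throughout, $n$ is large, and $C,c>0$ are constants that depend only on $Q$. We use four published results.

- **(T1)** (Tropp, 2012, Theorem 1.2.) For fixed symmetric $N\times N$ matrices $M_j$ and independent uniform signs $\varepsilon_j$, $\mathbb P\{\lambda_{\max}(\sum_j\varepsilon_jM_j)\ge x\}\le N\exp\{-x^2/(2\|\sum_jM_j^2\|_{\rm op})\}$ for $x\ge0$.
- **(T2)** (Hypercontractivity; O'Donnell, 2014, Theorem 9.21.) A polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_{L^r}\le(r-1)^{d/2}\|f\|_{L^2}$ for $r\ge2$.
- **(T3)** (Kellogg, 1928.) A real polynomial $P$ of degree at most $a$ satisfies $\sup|\nabla P|\le a^2\sup|P|$, where both suprema are over the Euclidean unit ball, in any dimension.
- **(T4)** (Davidson and Szarek, 2001, Theorem II.13.) For $m\ge n$ and $x>0$, the least singular value of an $m\times n$ standard Gaussian matrix is at least $\sqrt m-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$.

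### 5.1 Proofs of the Upper Bounds

Fix a window and an order, and put $N=m^d\le p$. Let $\mathcal E_0$ be the event that $|Y_{g,i,l}|\le L$ and $|m^{-1/2}\sum_{i'}Y_{g,i',l}|\le L$ for all $g,i,l$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and
$$A_{B,2}\preceq3L^{4|B|}(I+A_{B,1})\quad\text{for all nonempty }B\subset\{1,\dots,d\}.\tag{5}$$

**Lemma 5.1.** $\mathbb P(\mathcal E_0\setminus\mathcal E)$ is negligible.

*Proof.* Condition on data in $\mathcal E_0$ and fix $B$. Put $S_j=p'A_{B,j}$ and $\lambda=pL^{2|B|+2}$. The matrix $S=S_1+S_2+\lambda I$ does not depend on the split. The vectors $x_l=S^{-1/2}y_B(l)$ satisfy $|x_l|^2\le L^{-2}$ and $\sum_{l\le2p'}x_lx_l^T\preceq I$. The coins of the split give
$$S^{-1/2}(S_2-S_1)S^{-1/2}=\sum_{j\le p'}\varepsilon_jM_j,\qquad M_j=x_{2j-1}x_{2j-1}^T-x_{2j}x_{2j}^T,$$
where $\sum_jM_j^2\preceq2L^{-2}I$. By (T1), $S_2-S_1\preceq S/2$ outside an event of probability at most $pe^{-L^2/16}$. This inequality says that $S_2\preceq3S_1+\lambda I$. Dividing by $p'\ge p/3$ gives (5). ∎

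**Lemma 5.2.** Let $g>d$, and let $\{B_1,\dots,B_r\}$ be a partition of $\{1,\dots,d,g\}$. Consider $r$ data sets, possibly equal, that agree on the components in $I_1$ and all satisfy $\mathcal E$. For $b\in(\mathbb R^m)^{\otimes d}$ and $\mathbf l\in I_2^r$, put
$$f_{\mathbf l}=\Big\langle b,\bigotimes_{j=1}^ry^{(j)}_{B_j}(l_j)\Big\rangle,$$
where $y^{(j)}$ is computed from the $j$th data set. With $\operatorname{ave}$ denoting the average over $I_2^r$,
$$\operatorname{ave}f_{\mathbf l}^2\le3^dL^{4d+2}\,b^T\hat Ab.$$

*Proof.* Bounding the scalar factor $y_g$ by $L$ gives
$$\operatorname{ave}f_{\mathbf l}^2\le L^2\,b^T\Big(\bigotimes_jA^{(j)}_{B_j\setminus\{g\},2}\Big)b,$$
where an empty block is omitted. Kronecker products preserve the order on positive semidefinite matrices. By (5), the product is at most $3^dL^{4d}$ times one of the summands of $\hat A$, and the other summands are positive semidefinite. ∎

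**Proposition 5.1.** Suppose that the joint law of $D_1,\dots,D_h$ is unchanged when any of them are multiplied by $-1$, and that $\mathbb P(\mathcal E_0^c)$ is negligible. Then $\mathbb P\{T_{n,q}(k,h)>L^{3q}\}$ is negligible.

*Proof.* By (3), $\langle b,\hat c_g\rangle$ is a fixed linear combination of averages $\operatorname{ave}f_{\mathbf l}$ in which all data sets are equal. On $\mathcal E$, Lemma 5.2 therefore gives
$$|\langle b,\hat c_g\rangle|\le CL^{2d+1}(b^T\hat Ab)^{1/2}\quad\text{for every }b.$$
Take $b=J:=\hat A^{-1}\hat c_g$, so that $\langle b,\hat c_g\rangle=J^T\hat AJ$. Since $\hat A\succeq I$,
$$|J|\le(J^T\hat AJ)^{1/2}\le CL^{2d+1}.$$

Now multiply each $Y_{j,i}$ with $j\le d$ by an independent uniform sign $\varepsilon_{j,i}$. This preserves the joint law of the $Y$'s. With $O=\bigotimes_{j\le d}\operatorname{diag}(\varepsilon_{j,\cdot})$, it changes $\hat c_g$ to $O\hat c_g$ and $\hat A$ to $O\hat AO$, and hence $J$ to $OJ$. Given the data and the split,
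$$\mathbf 1^TOJ=\sum_{i_1,\dots,i_d}J_{i_1\dots i_d}\,\varepsilon_{1,i_1}\cdots\varepsilon_{d,i_d}$$
has $L^2$ norm $|J|$. By (T2) with $r=L^2$ and Markov's inequality, its absolute value exceeds $eL^d|J|$ with probability at most $e^{-L^2}$. A union bound over $g$ and Lemma 5.1 show that $T_{n,q}(k,h)\le CL^{3d+1}=CL^{3q-2}$ outside an event of negligible probability. ∎

**Proposition 5.2.** Suppose that Assumption 2.1 holds and that $D_i=\Delta+Z_{k+i}-Z_{k+1-i}$ for $i\le h$. Suppose that $\sqrt h\Delta$ is independent of the noise and has i.i.d. components in $[-2,2]$, with $q$th cumulant $\kappa^{(h)}_q$. If
$$\gamma:=|\kappa^{(h)}_q|\sqrt{p\wedge h^{q-1}}\ge L^{6q},$$
then $\mathbb P\{T_{n,q}(k,h)\le L^{3q}\}\le CL^{10q}\gamma^{-2}+2/n$.

*Proof.* **Step 1: preliminaries.** The variables in the definition of $\mathcal E_0$ have a signal part bounded by $2$ and a sub-Gaussian noise part with variance proxy $2$. Together with Lemma 5.1, this shows that $\mathbb P(\mathcal E^c)$ is negligible.

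Put $\vartheta=\sqrt{mw}\,\Delta$, $\kappa=\kappa_q(\vartheta_1)$ and $v=m^{-1/2}\mathbf 1\in\mathbb R^m$. The signal part of $y_g(l)$ is $\vartheta_lv$ for $g\le d$ and $\vartheta_l$ for $g>d$. Since $mw\ge h/(4L)$ and $m\ge(h\wedge p^{1/d})/(4L)$,
$$p\kappa^2\ge N\kappa^2\ge\gamma^2(4L)^{1-2q}.\tag{6}$$

Let $b=\hat A^{-1}v^{\otimes d}$ and $b_0=\langle b,v^{\otimes d}\rangle=b^T\hat Ab$. Then $|b|\le1$, $b_0\le1$ and $\mathbf 1^T\hat A^{-1}\hat c_g=\sqrt N\langle b,\hat c_g\rangle$. On $\mathcal E_0$ we have $|v^Ty_g(l)|\le L$ for $g\le d$, so the Cauchy–Schwarz inequality gives
$$b_0\ge\langle v^{\otimes d},\hat Av^{\otimes d}\rangle^{-1}\ge cL^{-2d}.\tag{7}$$

**Step 2: approximate additivity.** Let $c_g^Z$ be (3) computed from the noise alone. We claim that
$$\langle b,\hat c_g\rangle=\langle b,c_g^Z\rangle+\kappa b_0+\eta_g,\qquad\mathbb E\eta_g^2\le CL^{4d+2}/p.\tag{8}$$
Let $\mathcal F$ be generated by the noise, the split and $(\vartheta_l)_{l\in I_1}$. Then $b$ is $\mathcal F$-measurable, and $(\vartheta_l)_{l\in I_2}$ is i.i.d. given $\mathcal F$. Create $q$ further data sets by independently redrawing $(\vartheta_l)_{l\in I_2}$. Each has the same joint law with the split as the original, so each satisfies $\mathcal E$ outside an event of negligible probability.

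Fix a partition in (3), with $r$ blocks. Define $f_{\mathbf l}$ as in Lemma 5.2, using the original data in every block. Define $\tilde f_{\mathbf l}$ using the $j$th new data set in block $j$. Lemma 5.2 and $b_0\le1$ yield
$$\mathbb E\operatorname{ave}f_{\mathbf l}^2+\mathbb E\operatorname{ave}\tilde f_{\mathbf l}^2\le CL^{4d+2}.\tag{9}$$
The exceptional events contribute negligibly to (9) by the Cauchy–Schwarz inequality. Indeed, $|b|\le1$, so both averages have second moments at most $n^C$.

Put $V=\operatorname{ave}f_{\mathbf l}$ and $\tilde V=\operatorname{ave}\tilde f_{\mathbf l}$. Given $\mathcal F$, the variables $f_{\mathbf l}$ and $f_{\mathbf l'}$ are independent unless the two tuples share an entry. For each $\mathbf l$, this happens for a fraction at most $r^2/p'$ of the tuples $\mathbf l'$. Hence
$$\operatorname{var}(V\mid\mathcal F)\le(r^2/p')\,\mathbb E(\operatorname{ave}f_{\mathbf l}^2\mid\mathcal F).$$
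Also, $f_{\mathbf l}$ and $\tilde f_{\mathbf l}$ have the same conditional mean unless $\mathbf l$ has a repeated entry. Such tuples form a fraction at most $r^2/p'$, so
$$\{\mathbb E(V-\tilde V\mid\mathcal F)\}^2\le(r^2/p')\,\mathbb E\{\operatorname{ave}(f_{\mathbf l}-\tilde f_{\mathbf l})^2\mid\mathcal F\}.$$
With (9), these bounds give $\mathbb E\{V-\mathbb E(\tilde V\mid\mathcal F)\}^2\le CL^{4d+2}/p$.

The new data sets are conditionally independent, so $\mathbb E(\tilde V\mid\mathcal F)=\langle b,\bigotimes_j\mathbb E^*y_{B_j}\rangle$. Here $\mathbb E^*$ refers to the random vector obtained by taking the noise part of $(y_1,\dots,y_d,y_g)$ at a uniform $l\in I_2$ and adding an independent copy of $\vartheta_1(v,\dots,v,1)$. Summing over partitions with the coefficients in (3) produces the joint cumulant of this vector. Cumulants add over independent summands, so this cumulant is $c_g^Z+\kappa v^{\otimes d}$. This proves (8).

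**Step 3: conclusion.** Let $c$ be the constant in (7). By (6), (8) and Chebyshev's inequality,
$$\mathbb P\Big(\max_g|\eta_g|>\tfrac12c|\kappa|L^{-2d}\Big)\le\frac{CL^{8d+3}}{p\kappa^2}\le CL^{10q}\gamma^{-2}.$$
Next condition on the split, on $\Delta$ and on the noise in groups $1,\dots,d$. Each $\langle b,c_g^Z\rangle$ is then a linear function of the noise differences in group $g$. These $L$ variables are therefore independent and symmetric. With probability at least $1-2^{-L}\ge1-1/n$, one of them satisfies $\kappa\langle b,c_g^Z\rangle\ge0$. Outside the exceptional events, (6)–(8) for this $g$ give
$$T_{n,q}(k,h)\ge\tfrac12c\sqrt N|\kappa|L^{-2d}\ge C^{-1}\gamma L^{5/2-3q}>L^{3q}.\qquad∎$$

**Proof of Theorem 2.1.** Under $\mathcal H_0$, the variables $T_n,T_n^{(1)},\dots,T_n^{(N_\alpha)}$ are exchangeable, which gives the first claim. For the second, the $D_i$ are independent and symmetric, and $\mathbb P(\mathcal E_0^c)$ is negligible by Assumption 2.1. Apply Proposition 5.1 and take a union bound over the at most $Qn^2$ pairs of an order and a window. ∎

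**Proof of Theorem 2.2.** Take $k=k_1$, $h=k_1\wedge(n-k_1)$ and an order $q$ attaining the maximum in (2). Then $\sqrt h\Delta$ is $\theta$ times a factor in $[1,\sqrt2]$, so $\gamma\ge\tau^{Q/2}L^{7Q}$. Proposition 5.2 gives $\mathbb P(T_n>1)\to1$.

Now permute the observations uniformly and fix any window. The law of the permuted data is invariant under swapping positions $k+i$ and $k+1-i$, so the $D_i$ have the symmetry required in Proposition 5.1. In each variable defining $\mathcal E_0$, the noise part has variance proxy $2$. By the same symmetry, the signal part is distributed as a normalized sum of independent signs with coefficients bounded by $|\Delta_l|\le2$. Hoeffding's inequality shows that $\mathbb P(\mathcal E_0^c)$ is negligible. Thus all $T_n^{(j)}$ are at most $1$ with probability tending to one, and the permutation test rejects. ∎

**Proof of Theorem 3.1.** Say that a window *straddles* $k_j$ if $|k-k_j|<h$. By Proposition 5.1, outside an event of negligible probability every listed window straddles some $k_j$. By Proposition 5.2, all the windows $W_j=(k_j,h_j)$ are listed, outside an event of probability at most $CL^{10Q}\sum_j\gamma_j^{-2}+2s/n$. This tends to zero because $s\le n/L$. Assume that both properties hold.

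Say that a window *finds* $k_j$ if it straddles $k_j$ and has $h\le h_j$. Such a window lies in $(k_j-2h_j,k_j+2h_j]$, so it is disjoint from every $W_i$ with $i\ne j$.

Suppose that the windows selected so far found distinct change points. The next selected window straddles some $k_j$. This point has not yet been found, since otherwise the window would have been deleted. Thus $W_j$ is still listed, the selected window has $h\le h_j$, and it finds $k_j$. The list is nonempty as long as some change point has not been found. The algorithm therefore finds each change point exactly once and selects nothing else. ∎

### 5.2 Proof of the Lower Bound

We construct distributions $\nu_K$, indexed by tensors $K$, such that adding the signal along a direction has almost the same effect as translating $K$. A Gaussian prior on $K$ then conceals the translation.

In this subsection we set
$$m=4n,\qquad R=L^2,\qquad\delta=L^{-11Q},\qquad q_0=\max\{q\ge1:n^{q-1}\le p\}\le Q.$$
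Let $\mathbb B=\{u\in\mathbb R^m:|u|\le3\sqrt m\}$ and $\|P\|_{\mathbb B}=\sup_{\mathbb B}|P|$. The injective norm $\|T\|_{\rm inj}$ of a tensor is the supremum of $\langle T,x_1\otimes\dots\otimes x_k\rangle$ over unit vectors. Iterating (T3), a polynomial of degree at most $a$ satisfies
$$\|\nabla^kP(u)\|_{\rm inj}\le a^{2k}m^{-k/2}\|P\|_{\mathbb B},\qquad u\in\mathbb B.\tag{10}$$

For $K=(K_2,\dots,K_{q_0})$ with $K_q\in(\mathbb R^m)^{\otimes q}$, define
$$\|K\|=\max_qm^{q/2-1}\|K_q\|_{\rm inj},\qquad K(\partial)=\sum_{q=2}^{q_0}\frac{(-1)^q}{q!}\langle K_q,\nabla^q\rangle.$$
Both are zero if $q_0=1$. Let $H_0(u)=-|u|^2/2$, and define $H_j=H_j(u;K)$ by the identity of formal power series in $t$
$$e^{tK(\partial)}e^{H_0}=\exp\Big(\sum_{j\ge0}t^jH_j\Big).\tag{11}$$
For $j\ge1$, $H_j$ is a polynomial of degree at most $jQ$ in $u$ and is homogeneous of degree $j$ in $K$. Put $H_K=\sum_{j=0}^RH_j$. Let $\nu_K$ be the probability distribution on $\mathbb B$ with density proportional to $e^{H_K}$. Finally, put
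$$\Lambda=Q\,5^Q(R+1)^Q(QR)^{2Q}\le CL^{6Q},\qquad\rho=\Lambda\delta\le CL^{-5Q}.$$

**Lemma 5.3.** Let $\|K\|\le\delta$.

1. We have $\|H_K-H_0\|_{\mathbb B}\le2\rho m$. For $|\omega|\le18$ and $2\le k\le2Q$, the directional derivatives satisfy $\|\partial_\omega^kH_K\|_{\mathbb B}\le C$.
2. For any $M=(M_2,\dots,M_{q_0})$, the polynomial $\dot H=\frac d{ds}H_{K+sM}\big|_{s=0}$ satisfies $\|\dot H\|_{\mathbb B}\le2m\Lambda\|M\|$.
3. The polynomial $\mathcal R=\dot H-e^{-H_K}M(\partial)e^{H_K}$ has degree at most $Q^2R$, and $\|\mathcal R\|_{\mathbb B}\le2m\Lambda\|M\|\rho^R$.

*Proof.* For $i\ge0$, define
$$\Psi_i(M)=\sum_{q=2}^{q_0}\frac{(-1)^q}{q!}\sum_{\mathcal B\in\Pi(\{1,\dots,q\})}\ \sum_{\substack{0\le j_B\le R\\ \sum_Bj_B=i}}\Big\langle M_q,\bigotimes_{B\in\mathcal B}\nabla^{|B|}H_{j_B}\Big\rangle.$$
By Faà di Bruno's formula, $e^{-H_K}M(\partial)e^{H_K}=\sum_{i\ge0}\Psi_i(M)$.

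Operators with constant coefficients commute. Differentiating (11) in the direction $M$ therefore amounts to applying $tM(\partial)$. Dividing by the right side of (11) and comparing coefficients of $t^j$ gives
$$\frac d{ds}H_j(\cdot\,;K+sM)\Big|_{s=0}=\Psi_{j-1}(M),\qquad1\le j\le R.\tag{12}$$
In particular, homogeneity gives $jH_j=\Psi_{j-1}(K)$.

Expand a tensor $T$ of order $k$ in the standard basis in its first $k-1$ positions. This writes $T$ as a sum of $m^{k-1}$ rank-one tensors, each of norm at most $\|T\|_{\rm inj}$. With (10), it follows that on $\mathbb B$,
$$\begin{aligned}\Big|\Big\langle M_q,\bigotimes_B\nabla^{|B|}H_{j_B}\Big\rangle\Big|&\le\|M_q\|_{\rm inj}\prod_Bm^{|B|/2-1}(QR)^{2|B|}\|H_{j_B}\|_{\mathbb B}\\&\le m\|M\|(QR)^{2Q}\prod_B\frac{\|H_{j_B}\|_{\mathbb B}}m.\end{aligned}$$
There are at most $q!$ partitions and at most $(R+1)^Q$ choices of $(j_B)$. Hence, if $\|H_j\|_{\mathbb B}\le5m\rho^j$ for all $j\le i\wedge R$, then
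$$\|\Psi_i(M)\|_{\mathbb B}\le m\Lambda\|M\|\rho^i.\tag{13}$$
Since $\|H_0\|_{\mathbb B}\le5m$, induction using $jH_j=\Psi_{j-1}(K)$ gives $\|H_j\|_{\mathbb B}\le m\rho^j$ for $1\le j\le R$. Thus (13) holds for all $i$.

Summing over $j$ gives the first bound in part 1. The second follows from (10), because $(QR)^{2k}m^{1-k/2}\rho\to0$ for each fixed $k\ge2$. By (12), $\dot H=\sum_{i<R}\Psi_i(M)$ and $\mathcal R=-\sum_{i\ge R}\Psi_i(M)$. Parts 2 and 3 now follow from (13). ∎

Write $\Gamma=\Gamma_n(\pi)\le L^{-12Q}$ and $\kappa_q=\kappa_q(\pi)$. Let $\bar\pi$ be the law of $\theta_1-\kappa_1$, which is supported on $[-2,2]$. Let $\bar\pi_\omega$ be the law of $(\theta_1-\kappa_1)\omega$. The Hellinger distance $d_H$ is the $L^2$ distance between square roots of densities.

**Lemma 5.4.** Let $\|K\|\le\delta/2$ and $|\omega|\le18$, and put $M_q=\kappa_q\omega^{\otimes q}$ for $2\le q\le q_0$. Then, uniformly in $K$ and $\omega$,
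$$d_H^2(\nu_{K+M},\,\nu_K*\bar\pi_\omega)\le C\Gamma^2/p+\text{a negligible term}.$$

*Proof.* For $2\le q\le q_0$ we have $|\kappa_q|\le\Gamma n^{-(q-1)/2}\le\Gamma n^{-q/4}$. For $q_0<q\le Q$ we have $|\kappa_q|\le\Gamma p^{-1/2}$. Since $n^{-Q/4}\le p^{-1/2}$, any orders $2\le q_i\le Q$ satisfy
$$|\kappa_{q_1}\cdots\kappa_{q_j}|\le\Gamma p^{-1/2}\quad\text{if some }q_i>q_0\text{ or if }\textstyle\sum_iq_i\ge Q.\tag{14}$$
Moreover, $\|M\|\le C\Gamma m^{-1/2}\le\delta/2$. So Lemma 5.3 applies to $K+sM$ for $0\le s\le1$. Put
$$F_s=e^{H_{K+sM}},\quad\mathcal Z_s=\int_{\mathbb B}F_s,\quad\nu_s=\nu_{K+sM},\quad\zeta_s=\partial_\omega\log F_s,\quad\zeta=\zeta_0.$$
By Lemma 5.3(2) and (10), $|\zeta_s-\zeta|\le CL^{6Q+4}\Gamma\le1$ on $\mathbb B$. Lemma 5.3(1) then gives
$$|\partial_\omega^kF_s|\le C(1+|\zeta|)^kF_s\quad\text{on }\mathbb B,\qquad k\le2Q.\tag{15}$$

**Step 1: tails.** By Lemma 5.3(1),
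$$\nu_s(|u|>2\sqrt m)\le e^{4\rho m}\,\frac{\mathbb P(\chi_m^2>4m)}{\mathbb P(\chi^2_m\le9m)}\le e^{-cm}.$$
For $|u|\le\frac52\sqrt m$ and $|\lambda|\le L$, the point $u+\lambda\omega$ lies in $\mathbb B$, and $F_s(u+\lambda\omega)\ge F_s(u)e^{\lambda\zeta_s(u)-C\lambda^2}$. Integrating over $u$ gives
$$\int_{|u|\le\frac52\sqrt m}e^{\lambda\zeta_s}\,d\nu_s\le e^{C\lambda^2}.\tag{16}$$
Define
$$\mathcal G'=\{|u|\le2\sqrt m,\ |\zeta|\le L/2\},\qquad\mathcal G=\{|u|\le\tfrac52\sqrt m,\ |\zeta|\le L\}.$$
Taking $\lambda=\pm cL$ in (16), with $c$ small, shows that $\nu_s(\mathcal G'^c)$ is negligible. If $u\in\mathcal G'$ and $|x|\le2$, then $u+x\omega\in\mathcal G$. Hence $\nu_s(\mathcal G^c)$ and $(\nu_K*\bar\pi_\omega)(\mathcal G^c)$ are both negligible.

**Step 2: the effect of translating $K$.** Let $\ell(z)=\sum_{q=2}^{q_0}\kappa_qz^q/q!$, so that $M(\partial)=\ell(-\partial_\omega)$. By Lemma 5.3(3),
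$$\partial_sF_s=\ell(-\partial_\omega)F_s+\mathcal R_sF_s.\tag{17}$$
Since $R=L^2$, that lemma and (10) show that $\partial_\omega^k\mathcal R_s$ is uniformly negligible on $\mathbb B$ for $0\le k\le Q$. On $\mathcal G$, (15) and (17) give $|\partial_s\log F_s|\le Cn^{-1/2}L^Q$. Thus $F_s/F_0\to1$ uniformly on $\mathcal G$. By Step 1, $\mathcal Z_1/\mathcal Z_0\to1$ as well.

Let $P_s(z)$ be the Taylor polynomial of degree $Q-1$ of $e^{s\ell(z)}$, and let $\dot P_s=\partial_sP_s$. Then $\ell P_s-\dot P_s$ consists of the terms of $\ell P_s$ of degrees $Q,\dots,2Q-1$. By (14), its coefficients are at most $C\Gamma p^{-1/2}$ in absolute value. From (17),
$$\frac d{ds}\{P_{1-s}(-\partial_\omega)F_s\}=(\ell P_{1-s}-\dot P_{1-s})(-\partial_\omega)F_s+P_{1-s}(-\partial_\omega)(\mathcal R_sF_s).$$
Integrate over $s\in[0,1]$, and use $P_0=1$ and (15). On $\mathcal G$ we obtain
$$|F_1-P_1(-\partial_\omega)F_0|\le\varepsilon_n(1+|\zeta|)^{2Q}F_0,\tag{18}$$
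where $\varepsilon_n$ is $C\Gamma p^{-1/2}$ plus a negligible term.

**Step 3: the effect of convolution.** Let $\bar m_k$ be the moments of $\bar\pi$, and put $\bar P(z)=\sum_{k<Q}\bar m_kz^k/k!$. The moment–cumulant formula and (14) give $\bar m_Q\le C\Gamma p^{-1/2}$. The coefficients of $\bar P-P_1$ obey the same bound, because each of their terms contains a cumulant of order above $q_0$.

For $u\in\mathcal G$ and $|x|\le2$, the point $u-x\omega$ lies in $\mathbb B$. By Lemma 5.3(1) and (15),
$$|\partial_\omega^QF_0(u-x\omega)|\le Ce^{3|\zeta(u)|}F_0(u).$$
Let $f$ be the density of $\nu_K*\bar\pi_\omega$. On $\mathcal G$ we have $\mathcal Z_0f(u)=\int F_0(u-x\omega)\,\bar\pi(dx)$. Since $Q$ is even, Taylor's theorem gives
$$|\mathcal Z_0f-\bar P(-\partial_\omega)F_0|\le C\bar m_Qe^{3|\zeta|}F_0.$$
Combining this with (15) and (18),
$$|F_1-\mathcal Z_0f|\le C\varepsilon_ne^{3|\zeta|}F_0\quad\text{on }\mathcal G.\tag{19}$$

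**Step 4: the Hellinger distance.** Use $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ on $\mathcal G$, and $(\sqrt a-\sqrt b)^2\le a+b$ elsewhere. By (19),
$$\int\Big(\sqrt{F_1\mathbb I_{\mathbb B}/\mathcal Z_0}-\sqrt f\Big)^2\le C\varepsilon_n^2\int_{\mathcal G}e^{6|\zeta|}\,d\nu_K+\frac{\mathcal Z_1}{\mathcal Z_0}\nu_{K+M}(\mathcal G^c)+\int_{\mathcal G^c}f.$$
The first integral on the right is bounded by (16), and the last two terms are negligible. Finally, unit vectors $x,y$ in $L^2$ satisfy $\|x-y\|\le2\|ax-y\|$ for every $a>0$. Replacing $\mathcal Z_0$ by $\mathcal Z_1$ on the left therefore costs at most a factor of $4$. ∎

**Proof of Theorem 2.3.** Let the entries of $K_2,\dots,K_{q_0}$ be independent, with those of $K_q$ distributed as $N(0,\sigma_q^2)$, where $\sigma_q=c_0\delta m^{-(q-1)/2}$.

The unit sphere has a $1/(2q)$-net with at most $(4q+1)^m$ points. The injective norm of an order-$q$ tensor is at most twice its largest absolute value on $q$-tuples from this net. A union bound gives $\|K_q\|_{\rm inj}\le C\sigma_q\sqrt m$ with probability at least $1-e^{-m}$. For a small constant $c_0$, we therefore have $\mathbb P(\|K\|\le\delta/2)\to1$.

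Given $K$, let $U$ be a $p\times m$ matrix with i.i.d. rows from $\nu_K$, and put
$$\Sigma=\tfrac12I+\tfrac14\mathbf 1\mathbf 1^T+\frac{UU^T}{36m}.$$
Then $\Sigma\succeq I/2$ and $\Sigma_{ll}\le1$. We use this prior on $\Sigma$ under both hypotheses, independently of $\theta$. It suffices to bound the total variation distance between the two mixtures by $2\Phi(|\kappa_1|)-1+o(1)$, since this bounds the prior average of $\mathbb E_1\psi-\mathbb E_0\psi$.

Subtract $\mu$ and arrange the data as a $p\times n$ matrix. Let $W\in\mathbb R^{p\times n}$, $z\in\mathbb R^n$ and $\Xi\in\mathbb R^{m\times n}$ be standard Gaussian, independent of each other and of $(K,U,\theta)$. Under the null, the data matrix has the law of
$$\frac W{\sqrt2}+\frac12\mathbf 1z^T+\frac{U\Xi}{6\sqrt m}.\tag{20}$$
Under the alternative we add $\theta v^T$, where $v\in\mathbb R^n$ is the unit vector proportional to $\{\mathbb I(t>k_1)-(n-k_1)/n\}_{t\le n}$.

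Put $\bar\theta=\theta-\kappa_1\mathbf 1$ and $\omega=6\sqrt m\,\Xi(\Xi^T\Xi)^{-1}v$, so that $\Xi^T\omega=6\sqrt m\,v$. The alternative is then (20) with
$$z\ \text{replaced by}\ z+2\kappa_1v,\qquad U\ \text{replaced by}\ U+\bar\theta\omega^T.$$
The first replacement costs at most $2\Phi(|\kappa_1|)-1$ in total variation.

For the second, (T4) shows that the least singular value of $\Xi$ is at least $\sqrt m/3$ with probability tending to one. In that case $|\omega|\le18$. Condition on such a $\Xi$ and define $M$ as in Lemma 5.4. The laws of $U+\bar\theta\omega^T$ and $U$ are the mixtures $\mathbb E_K(\nu_K*\bar\pi_\omega)^{\otimes p}$ and $\mathbb E_K\nu_K^{\otimes p}$.

The total variation distance between $p$-fold products is at most $\sqrt p\,d_H$. Lemma 5.4 therefore gives
$$d_{TV}\big(\mathbb E_K(\nu_K*\bar\pi_\omega)^{\otimes p},\,\mathbb E_K\nu_{K+M}^{\otimes p}\big)\le\mathbb P(\|K\|>\delta/2)+C\Gamma+o(1)=o(1).$$
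The laws of $K+M$ and $K$ are Gaussian and differ by a translation, so
$$d_{TV}\big(\mathbb E_K\nu_{K+M}^{\otimes p},\,\mathbb E_K\nu_K^{\otimes p}\big)\le\Big(\sum_{q=2}^{q_0}\frac{\kappa_q^2|\omega|^{2q}}{\sigma_q^2}\Big)^{1/2}\le\frac{C\Gamma}\delta\le CL^{-Q}.$$
Both bounds are uniform over $|\omega|\le18$. The second replacement thus costs $o(1)$, which completes the proof. ∎

**Proof of Corollary 2.1.** The odd cumulants of $\pi$ vanish, and $|\kappa_q|\asymp\epsilon a^q$ for each even $q$. For $\beta>0$ this holds because $\epsilon\to0$. For $\beta=0$ it holds because the even Taylor coefficients of $\log\cosh$ of positive order are nonzero. Hence, for even $q$,
$$|\kappa_q|\sqrt{p\wedge n^{q-1}}=p^{\,q(r_q-r)+o(1)}.$$
When $(q-1)\xi\le1$, $r_q=\xi/2-(\xi+2\beta)/(2q)$ is strictly increasing in $q$. When $(q-1)\xi\ge1$, $r_q=(1-2\beta)/(2q)$ is strictly decreasing. This proves the last claim of the corollary. Since $(Q-1)\xi>1$, it also shows that the maximum is attained at some $q\le Q$. Thus $\Gamma_n(\pi)$ grows polynomially if $r<r^*$ and decays polynomially if $r>r^*$. Theorems 2.1–2.3 give the remaining claims. ∎
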